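# Pessimistic Nonlinear Least-Squares Value Iteration from a Single Regression Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic Nonlinear Least-Squares Value Iteration (PNLSVI), due to Di, Zhao, He and Gu (2024), is an algorithm for offline reinforcement learning with a general class of $\mathcal N$ functions. Its suboptimality is at most $\tilde O(\sqrt{\log\mathcal N})$ times the variance-weighted uncertainty accumulated along the optimal policy. The original proof uses ten lemmas, four applications of a Freedman-type martingale inequality and an imported regret decomposition. We give a short proof for the same algorithm. It has one probabilistic lemma, a fixed-design bound for weighted least squares, which is applied once to each phase of the algorithm. The rest is deterministic, and the only results we quote are the inequalities of Chernoff, Hoeffding and Bernstein for independent variables. The proof has explicit constants and reduces the dependence of the required sample size on the coverage constant from $\kappa^{-2}$ to $\kappa^{-1}$.

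## 1 Introduction

In offline reinforcement learning (RL), a policy must be chosen from episodes recorded in advance. A standard approach is pessimism: estimate the value of each action, subtract a bonus that measures the uncertainty of the estimate, and act greedily. Jin et al. (2021) showed that the loss is then controlled by the bonuses along the optimal policy alone. For linear MDPs, Xiong et al. (2023) obtained nearly minimax optimal bonuses by combining variance-weighted regression with a reference-advantage decomposition.

Di et al. (2024) carried this guarantee over to general function classes. Their proof analyzes each of the three regressions in PNLSVI separately, using martingale concentration with a random variance term. It proves pessimism in both phases, by two inductions that track failure probabilities from stage to stage. It also establishes a one-sided additive bound for the variance estimator. This leads to the following question.

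*Can the instance-dependent guarantee of PNLSVI be derived from one elementary fact about least squares?*

We show that it can. Our contributions are as follows.

- We prove one regression lemma that covers all three regressions (Lemma 6.1). Once the state-action pairs of a stage are fixed, the differences of functions in the class can be normalized to a finite set of unit vectors. The regression error is then bounded by sums of independent variables, and no martingale inequality is needed.
- We remove two further parts of the original argument. The first phase needs neither pessimism nor a one-sided variance bound, because weights that are correct up to a constant factor suffice. The second phase needs no separate regret decomposition, because the suboptimality bound serves as its own induction hypothesis.
- We recover the main theorem of Di et al. (2024) for $K\ge\tilde\Omega(H^6\log(\mathcal N\mathcal N_b)/\kappa)$ episodes, where their statement has $\kappa^2$ in the denominator (Corollary 5.2). With smaller first-phase parameters, $H^6$ becomes $H^4$.

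**Notation:** We write $[n]=\{1,\dots,n\}$, and $[x]_{[a,b]}$ for the point of $[a,b]$ nearest to $x$. Inequalities between functions are pointwise, $\|\cdot\|_\infty$ is the supremum norm, and $\mathcal F-\mathcal F=\{f_1-f_2:f_1,f_2\in\mathcal F\}$. All functions are measurable. The symbols $\tilde O$ and $\tilde\Omega$ hide constants and logarithmic factors in $K$, $H$ and $1/\delta$.

## 2 Related Work

**Offline RL with linear function approximation.** Pessimistic value iteration, and the recursion that turns pessimism into a suboptimality bound, are due to Jin et al. (2021). Variance-weighted regression was developed for online RL by Zhou et al. (2021) and used offline by Min et al. (2021), Yin et al. (2022) and Xiong et al. (2023). Xiong et al. split the regression noise into a reference part at $V^*$ and a small advantage part. This idea goes back to tabular RL (Azar et al., 2017; Zhang et al., 2020). We retain both the recursion and the split.

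**Offline RL with general function approximation.** Yin et al. (2023) proved an instance-dependent bound for differentiable classes. Di et al. (2024) treated general classes, adapting the $D^2$-divergence of Gentile et al. (2022) and the completeness assumption and bonus oracle of Agarwal et al. (2023). The algorithm and the theorem considered here are theirs, and theirs is the only earlier proof we know of. Later work, such as Mao and Zhang (2024) and Xi and Xie (2026), studies other algorithms and other guarantees.

**Fixed-design regression and approximate weights.** Bounding a least-squares error by the correlation of the noise with normalized directions is classical (Wainwright, 2019, Chapter 13). Li and Jiang (2026) use a stagewise fixed-design argument for off-policy evaluation. For linear MDPs with a generative model, Kitamura et al. (2023) show that a coarse estimate of the standard deviation of $V^*$ is a good enough regression weight. Our contribution is to use these ideas to replace most of the analysis of PNLSVI.

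## 3 Preliminaries

Consider an episodic MDP with state space $\mathcal S$, finite action space $\mathcal A$, horizon $H$, deterministic rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ and transition kernels $\mathbb P_h$. Write $z=(s,a)$. For $V:\mathcal S\to\mathbb R$ and $s'\sim\mathbb P_h(\cdot|z)$, let $[\mathbb P_hV](z)$ and $[\mathrm{Var}_hV](z)$ be the mean and variance of $V(s')$. Set
$$
\mathcal T_hV=r_h+\mathbb P_hV,\qquad [\mathcal T_{2,h}V](z)=\mathbb E\big[(r_h(z)+V(s'))^2\big],
$$
so that $\mathrm{Var}_hV=\mathcal T_{2,h}V-(\mathcal T_hV)^2$.

Let $V_h^\pi$ be the value function of a policy $\pi$. Let $\pi^*$ be an optimal policy, with values $V_h^*$ and $Q_h^*=\mathcal T_hV_{h+1}^*$. All value functions vanish at stage $H+1$. The truncated variance of the optimal value function is
$$
\sigma_h^{*2}=\mathbb V_hV^*_{h+1}=\max\{1,\mathrm{Var}_hV_{h+1}^*\}\in[1,H^2].
$$

**Offline Reinforcement Learning:** The data are $2K$ independent episodes of one behavior policy $\mu$, split into halves $\mathcal D$ and $\bar{\mathcal D}$. Their stage-$h$ transitions are $\mathcal D_h=\{(z_h^k,s_{h+1}^k)\}_{k\in[K]}$ and $\bar{\mathcal D}_h=\{(\bar z_h^k,\bar s_{h+1}^k)\}_{k\in[K]}$. The law of $z_h^k$ is $d_h^\mu$.

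**General Function Approximation:** For each stage we have a class $\mathcal F_h$ of at most $\mathcal N$ bounded functions on $\mathcal S\times\mathcal A$.

**Assumption 3.1** ($\epsilon$-completeness). For every $h\in[H]$ and $V:\mathcal S\to[0,H]$, each of $\mathcal T_hV$ and $\mathcal T_{2,h}V$ is within $\epsilon$ of a member of $\mathcal F_h$ in the supremum norm.

Di et al. (2024) also assume realizability and a particular bound on the range of $\mathcal F_h$. We use neither.

Given transitions $\{(z_k,s_k')\}_{k\in[K]}$ and a positive weight function $\sigma(z)$, define
$$
\langle\varphi,\psi\rangle_\sigma=\sum_{k\in[K]}\frac{\varphi(z_k,s'_k)\,\psi(z_k,s'_k)}{\sigma^2(z_k)},\qquad \|\varphi\|_\sigma^2=\langle\varphi,\varphi\rangle_\sigma .
$$
The transitions will be clear from the context. A function of $z$ alone, or of $s'$ alone, is regarded as a function of $(z,s')$.

**Definition 3.2** ($D^2$-divergence). For a parameter $\lambda\ge0$, with the norm computed on $\mathcal D_h$ and $0/0=0$,
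$$
D^2_{\mathcal F_h}(z;\mathcal D_h;\sigma^2)=\max_{g\in\mathcal F_h-\mathcal F_h}\frac{g(z)^2}{\|g\|_\sigma^2+\lambda}.
$$

**Data Coverage Assumption:** We use the coverage condition of Di et al. (2024).

**Assumption 3.3** (Uniform data coverage). There is $\kappa\in(0,1]$ such that $\mathbb E_{z\sim d_h^\mu}[g(z)^2]\ge\kappa\|g\|_\infty^2$ for all $h\in[H]$ and $g\in\mathcal F_h-\mathcal F_h$.

Requiring $\kappa\le1$ loses nothing, since any nonzero $g$ forces it.

## 4 Algorithm

We restate PNLSVI. We write $\gamma$ for the offset in its variance estimator, and we drop the stage index from the confidence parameters.

> **Algorithm 1: PNLSVI (Di et al., 2024)**
>
> **Input:** $\bar\beta,\beta,\gamma,\epsilon\ge0$. Set $\check V_{H+1}=\hat V_{H+1}=0$.
>
> *Variance estimation, on $\bar{\mathcal D}$ with weight $\sigma\equiv1$.* For $h=H,\dots,1$:
>
> 1. $\bar f_h\in\arg\min_{f\in\mathcal F_h}\|f-(r_h+\check V_{h+1})\|_\sigma$.
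> 2. $\bar g_h\in\arg\min_{f\in\mathcal F_h}\|f-(r_h+\check V_{h+1})^2\|_\sigma$.
> 3. Obtain a bonus $\bar b_h$ with center $\bar f_h$ and radius $\bar\beta$.
> 4. $\check f_h=[\bar f_h-\bar b_h-\epsilon]_{[0,H-h+1]}$ and $\check V_h(s)=\max_a\check f_h(s,a)$.
> 5. $\hat\sigma_h^2=\max\{1,\ \bar g_h-\bar f_h^{\,2}-\gamma\}$.
>
> *Pessimistic planning, on $\mathcal D$ with weights $\hat\sigma_h$.* For $h=H,\dots,1$:
>
> 6. $\tilde f_h\in\arg\min_{f\in\mathcal F_h}\|f-(r_h+\hat V_{h+1})\|_{\hat\sigma_h}$.
> 7. Obtain a bonus $b_h$ with center $\tilde f_h$ and radius $\beta$.
> 8. $\hat f_h=[\tilde f_h-b_h-\epsilon]_{[0,H-h+1]}$ and $\hat V_h(s)=\max_a\hat f_h(s,a)$.
> 9. $\hat\pi_h(s)\in\arg\max_a\hat f_h(s,a)$.
>
> **Output:** $\hat\pi=\{\hat\pi_h\}_{h=1}^H$.

### 4.1 Nonlinear Bonus Function

As in Di et al. (2024), an oracle returns the bonuses from a fixed class $\mathcal W$ of $\mathcal N_b$ nonnegative functions. For some constant $C\ge1$ and all $z$, it guarantees
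$$
b_h(z)\ge\max\big\{|f(z)-\tilde f_h(z)|:\ f\in\mathcal F_h,\ \|f-\tilde f_h\|_{\hat\sigma_h}\le\beta\big\},\tag{B1}
$$
$$
b_h(z)\le C\Big(D_{\mathcal F_h}(z;\mathcal D_h;\hat\sigma_h^2)\sqrt{\beta^2+\lambda}+\epsilon\beta\Big).\tag{B2}
$$
The same holds for $\bar b_h$, with $(\bar f_h,\bar\beta,\bar{\mathcal D}_h,1)$ in place of $(\tilde f_h,\beta,\mathcal D_h,\hat\sigma_h)$.

Both $\check V_h$ and $\hat V_h$ therefore belong to the deterministic class
$$
\mathcal V_h=\Big\{s\mapsto\max_a\,[f(s,a)-b(s,a)-\epsilon]_{[0,H-h+1]}:\ f\in\mathcal F_h,\ b\in\mathcal W\Big\},
$$
which has at most $\mathcal N\mathcal N_b$ members. We put $\mathcal V_{H+1}=\{0\}$.

## 5 Main Results

Fix $\delta\in(0,1)$ and define
$$
\iota=\log\frac{8H\mathcal N^2}{\delta}+K\epsilon^2+\lambda,\qquad \tau=\iota+\log(\mathcal N\mathcal N_b),\qquad \eta=\max\Big\{\sqrt{\tfrac{2}{\kappa K}},\ \epsilon\Big\}.
$$
Note that $1\le\iota\le\tau$. Abbreviate $D_h^*(z)=D_{\mathcal F_h}(z;\mathcal D_h;\mathbb V_hV_{h+1}^*)$.

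**Theorem 5.1.** *Suppose Assumptions 3.1 and 3.3 hold. Run Algorithm 1 with $\beta\ge10\sqrt\iota$ and $\gamma\le1/10$, and suppose that*
$$
C\eta\,\big(H^2\sqrt\tau+H\bar\beta\big)\le\frac1{200}.\tag{5.1}
$$
*Then with probability at least $1-\delta$, for all $s\in\mathcal S$,*
$$
\begin{aligned}
V_1^*(s)-V_1^{\hat\pi}(s)&\le4C\beta\sum_{h=1}^H\mathbb E_{\pi^*}\big[D_h^*(z_h)+\epsilon\,\big|\,s_1=s\big]\\
&\le4C\beta\,(1+2\epsilon\sqrt K)\sum_{h=1}^H\mathbb E_{\pi^*}\big[D_h^*(z_h)\,\big|\,s_1=s\big].
\end{aligned}
$$

The main theorem of Di et al. (2024) does not display $\lambda$ or $\epsilon$. Its proof replaces $\sqrt{\beta^2+\lambda}$ by $\tilde O(\sqrt{\log\mathcal N})$ and discards the additive terms in $\epsilon$. We make these conventions explicit as $\lambda=\tilde O(\log\mathcal N)$ and $\epsilon=\tilde O(K^{-1/2})$. Remark 5.4 shows that the second cannot be weakened in general.

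**Corollary 5.2** (The main theorem of Di et al., 2024). *Suppose Assumptions 3.1 and 3.3 hold, with $\lambda$ and $\epsilon$ as above. Take*
$$
\beta=10\sqrt\iota=\tilde O(\sqrt{\log\mathcal N}),\quad \bar\beta=\tilde O\big(H^2\sqrt{\log(\mathcal N\mathcal N_b)}\big),\quad \gamma=\tilde O\Big(H^3\sqrt{\tfrac{\log(\mathcal N\mathcal N_b)}{\kappa K}}\Big).
$$
*If $K\ge\tilde\Omega(H^6\log(\mathcal N\mathcal N_b)/\kappa)$, then with probability at least $1-\delta$, for all $s\in\mathcal S$,*
$$
V_1^*(s)-V_1^{\hat\pi}(s)\le\tilde O(\sqrt{\log\mathcal N})\sum_{h=1}^H\mathbb E_{\pi^*}\big[D_{\mathcal F_h}(z_h;\mathcal D_h;\mathbb V_hV_{h+1}^*)\,\big|\,s_1=s\big].
$$
*The same holds for any larger $\beta=\tilde O(\sqrt{\log\mathcal N})$.*

*Proof.* Here $\tau=\tilde O(\log(\mathcal N\mathcal N_b))$ and $\eta=\tilde O(1/\sqrt{\kappa K})$. Both $\gamma$ and the left side of (5.1) are therefore $\tilde O\big(H^3\sqrt{\log(\mathcal N\mathcal N_b)/(\kappa K)}\big)$. So Theorem 5.1 applies for the stated $K$, and $1+2\epsilon\sqrt K=\tilde O(1)$. ∎

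**Remark 5.3.** Since $\kappa\le1$, the original requirement $K\ge\tilde\Omega(H^6\log(\mathcal N\mathcal N_b)/\kappa^2)$ implies ours. If one takes $\gamma=0$ and $\bar\beta\le H\sqrt\tau$, condition (5.1) holds already for $K\ge\tilde\Omega(H^4\log(\mathcal N\mathcal N_b)/\kappa)$.

**Remark 5.4.** The factor $\epsilon\sqrt K$ is unavoidable for this oracle. Take $H=\lambda=1$, one state and two uniformly sampled actions. Suppose $\beta\ge1$ and $6/\sqrt K<\epsilon\le1/(\beta+1)$. Let $r=(1,\,1-\epsilon\beta/2)$, and let $\mathcal F_1$ satisfy Assumption 3.1 and contain $r$ and $r^2$.

With high probability each action is sampled at least $K/4$ times. Then $\tilde f_1=r$, $\hat\sigma_1\equiv1$ and $D_1^*\le2/\sqrt K$. The bonus $\sqrt{\beta^2+1}\,D_1^*+\epsilon\beta\,\mathbf 1\{a=1\}$ satisfies (B1) and (B2), and it depends on the data only through the action counts. It makes the algorithm choose action 2, at a loss of $\epsilon\beta/2\ge(\epsilon\sqrt K/4)\,\beta D_1^*$.

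## 6 Key Techniques

This section states our two lemmas and explains how they give Theorem 5.1. The full proofs are in Appendices B–D. The hypotheses of Theorem 5.1 are assumed from now on.

### 6.1 Fixed-Design Regression with a Reference Target

Fix a stage $h$ and one of the two datasets. A *target* is a bounded function $y(z,s')$. Its conditional mean is $m_y(z)=\mathbb E_{s'\sim\mathbb P_h(\cdot|z)}[y(z,s')]$.

**Lemma 6.1.** *Fix the following, independently of the chosen dataset:*

- *a weight function $\sigma$ with values in $[1,2H]$;*
- *a set $\mathcal Y$ of at most $2\mathcal N\mathcal N_b$ targets;*
- *a reference target $y^\circ$ with values in $[0,H]$, whose conditional variance given $z$ is at most $2\sigma^2(z)$.*

*With probability at least $1-\delta/(2H)$, both statements below hold.*

*(i) Every $g\in\mathcal F_h-\mathcal F_h$ satisfies $\|g\|_\infty\le\eta\|\sigma\|_\infty\|g\|_\sigma$. In particular, $D_{\mathcal F_h}$ for this dataset and weight is everywhere at most $\eta\|\sigma\|_\infty$.*

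*(ii) For every $y\in\mathcal Y$, every minimizer $f_y$ of $\|\cdot-\,y\|_\sigma$ over $\mathcal F_h$, and every $f\in\mathcal F_h$ with $\|f-m_y\|_\infty\le\epsilon$,*
$$
\|f_y-f\|_\sigma\le7\sqrt\iota+3\sqrt\tau\,\|y-y^\circ\|_\infty .
$$

Di et al. (2024) reveal the episodes one at a time. The variance of their noise sums then involves the random quantity $\|g\|_\sigma^2$, which calls for a Freedman-type inequality that is uniform over variance levels. We instead condition on all the state-action pairs of stage $h$. Then $\|g\|_\sigma$ is a constant and we can divide by it.

Dependence between stages causes no difficulty. Statement (ii) holds for all of $\mathcal Y$ at once, and different stages are combined only by a union bound.

### 6.2 Variance Estimator up to a Constant Factor

Applying Lemma 6.1 with $\sigma\equiv1$ and $y^\circ=0$ gives the following.

**Lemma 6.2.** *With probability at least $1-\delta/2$, we have $\frac12\sigma_h^{*2}\le\hat\sigma_h^2\le\frac32\sigma_h^{*2}$ for all $h\in[H]$.*

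The proof treats $\bar b_h$ as a small perturbation and does not use (B1). It compares standard deviations, so it needs only $\|\check V_h-V_h^*\|_\infty\le1/10$. The additive comparison of variances in the original proof needs accuracy of order $1/H$.

### 6.3 The Suboptimality Bound as an Induction Hypothesis

Let $B_{H+1}=0$ and $B_h(s)=2\sum_{j=h}^H\mathbb E_{\pi^*}[b_j(z_j)+\epsilon\mid s_h=s]$. We prove by backward induction that
$$
V_h^*-B_h\le\hat V_h\le V_h^{\hat\pi}.\tag{6.1}
$$
At stage $1$ this is the suboptimality bound. At stage $h+1$ it implies $\|\hat V_{h+1}-V^*_{h+1}\|_\infty\le\|B_{h+1}\|_\infty$, which is small by coverage. Lemma 6.1 with $y^\circ=r_h+V_{h+1}^*$ then shows that the bonus at stage $h$ is valid, and this gives (6.1) at stage $h$.

This choice of $y^\circ$ is the reference-advantage idea of Xiong et al. (2023). It keeps $\mathcal N_b$ out of $\beta$.

## 7 Conclusion and Future Work

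The instance-dependent guarantee of PNLSVI follows from one fixed-design regression lemma and two deterministic backward recursions. The proof uses uniform coverage only to bound supremum norms by empirical norms, in Lemma 6.1(i). An extension to partial coverage, which Di et al. (2024) leave open, would need a substitute for that step.

## A Comparison of the Two Proofs

| | Di et al. (2024) | This paper |
|---|---|---|
| Supporting lemmas proved | Ten | Two |
| Regression analyses | Three, using four Freedman-type bounds | One, using independent sums |
| First phase | Pessimism by induction, then a one-sided additive variance bound | Sum of stagewise errors, then a constant-factor variance bound |
| Second phase | Induction over events, then a cited regret decomposition | One deterministic induction |
| Required $K$, up to logarithmic factors | $H^6\log(\mathcal N\mathcal N_b)/\kappa^2$ | $H^6\log(\mathcal N\mathcal N_b)/\kappa$ |

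## B Analysis of the Variance Estimator

*Proof of Lemma 6.2.* For each $h$, apply Lemma 6.1 to $\bar{\mathcal D}_h$ with $\sigma\equiv1$, $y^\circ=0$ and
$$
\mathcal Y=\{(r_h+V)^j:\ V\in\mathcal V_{h+1},\ j=1,2\}.
$$
With probability at least $1-\delta/2$, its conclusions hold for all $h$. We work on this event.

A target with exponent $j$ is bounded by $H^j$. By Assumption 3.1 and parts (i) and (ii), its least-squares fit differs from its conditional mean everywhere by at most $\eta(7\sqrt\iota+3H^j\sqrt\tau)+\epsilon\le11\eta H^j\sqrt\tau$. Since $\check V_{h+1}\in\mathcal V_{h+1}$, condition (5.1) gives
$$
\|\bar f_h-\mathcal T_h\check V_{h+1}\|_\infty\le11\eta H\sqrt\tau\le\frac{0.055}H,\qquad\|\bar g_h-\mathcal T_{2,h}\check V_{h+1}\|_\infty\le0.055.\tag{B.1}
$$
By (B2), part (i) and $\lambda\le\tau$, we also have $0\le\bar b_h+\epsilon\le2C\eta(\bar\beta+\sqrt\tau)$.

Truncation, maximization over actions and $\mathcal T_h$ are nonexpansive in the supremum norm. Truncation to $[0,H-h+1]$ also leaves $Q_h^*$ unchanged. Hence
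$$
\|\check V_h-V_h^*\|_\infty\le\|\check V_{h+1}-V_{h+1}^*\|_\infty+13C\eta(H\sqrt\tau+\bar\beta).
$$
Summing over stages and using (5.1), we get $\|\check V_h-V^*_h\|_\infty\le0.1$ for all $h$.

Put $\check v=\mathrm{Var}_h\check V_{h+1}$ and $v^*=\mathrm{Var}_hV^*_{h+1}$. The triangle inequality for standard deviations gives $|\sqrt{\check v}-\sqrt{v^*}|\le0.1$, so
$$
|\check v-v^*|\le0.1\,(2\sqrt{v^*}+0.1)\le0.21\,\sigma_h^{*2}.
$$
By (B.1) and $0\le\mathcal T_h\check V_{h+1}\le H$,
$$
|\bar g_h-\bar f_h^{\,2}-\check v|\le0.055+\frac{0.055}{H}\Big(2H+\frac{0.055}H\Big)\le0.17 .
$$
Finally, $\max\{1,\cdot\}$ is nonexpansive, $0\le\gamma\le0.1$ and $\sigma_h^*\ge1$. Therefore
$$
|\hat\sigma_h^2-\sigma_h^{*2}|\le0.17+0.1+0.21\,\sigma_h^{*2}\le\tfrac12\sigma_h^{*2}.\qquad∎
$$

## C Proof of Theorem 5.1

Condition on any outcome of the first phase for which the conclusion of Lemma 6.2 holds. The weights $\hat\sigma_h$ are now fixed, and the law of $\mathcal D$ is unchanged. Moreover, $1\le\hat\sigma_h\le\sqrt2H$ and $\mathrm{Var}_hV_{h+1}^*\le2\hat\sigma_h^2$.

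For each $h$, apply Lemma 6.1 to $\mathcal D_h$ with
$$
\sigma=\hat\sigma_h,\qquad y^\circ=r_h+V_{h+1}^*,\qquad\mathcal Y=\{r_h+V:V\in\mathcal V_{h+1}\}.
$$
Together with Lemma 6.2, the total failure probability is at most $\delta$. The rest of the proof is deterministic.

**Size of the bonus.** Since $\lambda\le\beta^2$ and $C\beta\ge1$, property (B2) gives
$$
b_h+\epsilon\le C\beta\big(\sqrt2\,D_{\mathcal F_h}(\cdot;\mathcal D_h;\hat\sigma_h^2)+2\epsilon\big).
$$
The divergence here is at most $\sqrt2D_h^*$, because $\hat\sigma_h^2\le2\sigma_h^{*2}$. It is also at most $\sqrt2H\eta$, by Lemma 6.1(i). These two bounds and (5.1) give
$$
b_h+\epsilon\le2C\beta(D_h^*+\epsilon),\qquad\|B_h\|_\infty\le8C\beta H^2\eta\le\frac{\beta}{25\sqrt\tau}.\tag{C.1}
$$

**Induction.** Statement (6.1) is trivial at stage $H+1$. Suppose it holds at stage $h+1$. Since $V^{\hat\pi}_{h+1}\le V^*_{h+1}$, we have $\|\hat V_{h+1}-V_{h+1}^*\|_\infty\le\|B_{h+1}\|_\infty$.

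By Assumption 3.1, choose $f\in\mathcal F_h$ within $\epsilon$ of $\mathcal T_h\hat V_{h+1}$. Lemma 6.1(ii) and (C.1) give
$$
\|\tilde f_h-f\|_{\hat\sigma_h}\le7\sqrt\iota+\tfrac3{25}\beta\le\beta .
$$
So (B1) yields $|\tilde f_h-\mathcal T_h\hat V_{h+1}|\le b_h+\epsilon$. Thus $\tilde f_h-b_h-\epsilon$ is at most $\mathcal T_h\hat V_{h+1}$, and falls short of it by at most $2(b_h+\epsilon)$. Truncation preserves both facts, because $\mathcal T_h\hat V_{h+1}$ takes values in $[0,H-h+1]$. Hence
$$
\mathcal T_h\hat V_{h+1}-2(b_h+\epsilon)\le\hat f_h\le\mathcal T_h\hat V_{h+1}.
$$
Substituting (6.1) at stage $h+1$ gives
$$
Q_h^*-\mathbb P_hB_{h+1}-2(b_h+\epsilon)\le\hat f_h\le\mathcal T_hV_{h+1}^{\hat\pi}.
$$
Evaluating the right inequality at $a=\hat\pi_h(s)$ gives $\hat V_h\le V_h^{\hat\pi}$. Averaging the left inequality over $a\sim\pi_h^*(\cdot|s)$, and using $\hat f_h(s,a)\le\hat V_h(s)$, gives $V_h^*-B_h\le\hat V_h$. This proves (6.1).

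In particular $V_1^*-V_1^{\hat\pi}\le B_1$, and (C.1) gives the first inequality of the theorem.

**Absorbing $\epsilon$.** Apply Assumption 3.1 to $V\equiv1$ and $V\equiv0$, and subtract. This gives $g\in\mathcal F_h-\mathcal F_h$ with $|g-1|\le2\epsilon\le0.01$ everywhere. By (5.1), $\lambda\le\tau\le\eta^{-2}\le K$. Since $\sigma_h^*\ge1$,
$$
D_h^*(z)^2\ge\frac{0.99^2}{1.01^2K+\lambda}\ge\frac1{4K}.
$$
Therefore $\epsilon\le2\epsilon\sqrt K\,D_h^*$, which gives the second inequality. ∎

## D Proof of Lemma 6.1

Write $(z_k,s'_k)_{k\in[K]}$ for the transitions. Let $\mathcal G$ be the set of nonzero members of $\mathcal F_h-\mathcal F_h$, so that $|\mathcal G|\le\mathcal N^2$.

**The design.** For $g\in\mathcal G$, the variables $g(z_k)^2/\|g\|_\infty^2$ are independent, lie in $[0,1]$ and have mean at least $\kappa$. By (5.1), $\kappa K\ge2/\eta^2\ge8\iota$. Lemma E.1(a) shows that, except with probability $e^{-\iota}$,
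$$
\|\sigma\|_\infty^2\|g\|_\sigma^2\ge\sum_kg(z_k)^2\ge\frac{\kappa K}2\|g\|_\infty^2\ge\frac{\|g\|_\infty^2}{\eta^2}.
$$
So (i) fails with probability at most $\mathcal N^2e^{-\iota}$.

**The noise.** Condition on any $z_1,\dots,z_K$ for which (i) holds. The episodes are independent, so the $s_k'$ are now independent with laws $\mathbb P_h(\cdot|z_k)$. The normalized functions $u=g/\|g\|_\sigma$, for $g\in\mathcal G$, are fixed and satisfy
$$
\|u\|_\sigma=1,\qquad\|u\|_\infty\le2H\eta .
$$
For a target $y$, put $\xi_y=y-m_y$. This is linear in $y$, and $\langle u,\xi_y\rangle_\sigma$ is a sum of independent centered variables.

For the target $y^\circ$, the summands are bounded in absolute value by $2H^2\eta$. Their variances add up to at most $2\|u\|_\sigma^2=2$. By Lemma E.1(c) and (5.1), except with probability $e^{-\iota}$,
$$
\langle u,\xi_{y^\circ}\rangle_\sigma\le2\sqrt\iota+\tfrac23H^2\eta\,\iota\le\tfrac52\sqrt\iota.\tag{D.1}
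$$

For the target $y-y^\circ$, the $k$-th summand lies in an interval of length $2c_k$, where $c_k=\|y-y^\circ\|_\infty|u(z_k)|/\sigma^2(z_k)$. Since $\sigma\ge1$, we have $\sum_kc_k^2\le\|y-y^\circ\|_\infty^2$. By Lemma E.1(b), except with probability $e^{-\tau}$,
$$
\langle u,\xi_{y-y^\circ}\rangle_\sigma\le\sqrt{2\tau}\,\|y-y^\circ\|_\infty.\tag{D.2}
$$

By a union bound, (i), (D.1) and (D.2) hold for all $u$ and all $y\in\mathcal Y$, except with probability at most
$$
\mathcal N^2\big(2e^{-\iota}+2\mathcal N\mathcal N_be^{-\tau}\big)=4\mathcal N^2e^{-\iota}\le\frac\delta{2H}.
$$

**Least squares.** On this event, let $y$, $f_y$ and $f$ be as in (ii), and put $g=f_y-f$. We may assume $g\ne0$, and we set $u=g/\|g\|_\sigma$. Expanding $\|f_y-y\|_\sigma^2\le\|f-y\|_\sigma^2$ gives $\|g\|_\sigma^2\le2\langle g,y-f\rangle_\sigma$. Dividing by $\|g\|_\sigma$,
$$
\|g\|_\sigma\le2\langle u,\xi_{y^\circ}\rangle_\sigma+2\langle u,\xi_{y-y^\circ}\rangle_\sigma+2\langle u,m_y-f\rangle_\sigma .
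$$
By Cauchy–Schwarz, the last inner product is at most $\epsilon\sqrt K\le\sqrt\iota$. Together with (D.1) and (D.2), this gives $\|g\|_\sigma\le7\sqrt\iota+3\sqrt\tau\|y-y^\circ\|_\infty$. ∎

## E Auxiliary Inequalities

Part (a) below is Theorem 1.1 of Dubhashi and Panconesi (2009). Parts (b) and (c) are the bounded cases of Theorems 2.8 and 2.10 of Boucheron et al. (2013).

**Lemma E.1.** *Let $X_1,\dots,X_K$ be independent, let $S=\sum_kX_k$, and let $t>0$.*

*(a) (Chernoff) If $X_k\in[0,1]$ for all $k$, then $\Pr(S<\mathbb ES/2)\le e^{-\mathbb ES/8}$.*

*(b) (Hoeffding) If each $X_k$ is centered and lies in an interval of length $2c_k$, then $\Pr\big(S>\sqrt{2t\sum_kc_k^2}\big)\le e^{-t}$.*

*(c) (Bernstein) If each $X_k$ is centered, $|X_k|\le M$ and $\sum_k\mathbb EX_k^2\le v$, then $\Pr\big(S>\sqrt{2vt}+Mt/3\big)\le e^{-t}$.*
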